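\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\St}{St}

\begin{document}

\title{Testing linear constraints on the expected cell frequencies\\ within a false loglinear model}
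\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies conditional tests of linear constraints on the expected counts of a contingency table, that is, tests carried out within a loglinear model, when the constraints are true and the loglinear model is false. We first determine which minimum power divergence fits preserve the constraints. There are exactly four possibilities: none, maximum likelihood alone, maximum likelihood and minimum Hellinger distance alone, or all. The models in each class are identified. Apart from trivial components, the third class is made up of paired logit models, such as quasi-symmetry, and of one family of $2\times2$ tables. We then obtain necessary and sufficient conditions for the $\phi$-divergence test statistics to keep their chi-square limit. For marginal homogeneity tested within a false quasi-symmetry model, maximum likelihood gives the nominal asymptotic size, the Hellinger estimator gives a liberal test, and every other power divergence estimator leads to asymptotic size one.
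\end{abstract}

\section{Introduction\label{Sec1}}

Let $n=(n_1,\dots,n_k)^T$ be a contingency table obtained by Poisson or multinomial sampling, and let $m$ be its normalized mean vector. A loglinear model with linear constraints (LMLC) makes two statements about $m$. The first is that $\log m$ lies in the column space $\cX$ of a design matrix $X$. The second is that $C^Tm=0$ for a given matrix $C$, whose column space will be denoted by $\cL$.

Haber and Brown \cite{HB} studied these models by maximum likelihood. Mart\'{\i}n and Pardo \cite{MP} developed minimum $\phi$-divergence estimators and $\phi$-divergence tests for them, and stressed that models can be nested by adding constraints as well as by deleting columns of $X$. The hypothesis $C^Tm=0$ can therefore be tested unconditionally, against the saturated model, or conditionally, against the loglinear model. The main example of \cite{MP} compares the two procedures for marginal homogeneity, where the conditional test is that of Caussinus \cite{Cau} and the loglinear model is quasi-symmetry. It is observed there that the margins can be homogeneous although quasi-symmetry fails, but the theory and the simulated sizes concern tables in which both hold. We ask what happens otherwise. \emph{For which $X$, $C$ and divergence does the conditional test remain a valid test of $C^Tm=0$ when the loglinear model is false?}

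For this to happen, the loglinear fit of a table that satisfies the constraints must satisfy them too. Let $\Lambda$ be the set of indices $\lambda$ for which the fit based on the power divergence of Cressie and Read \cite{CR} has this property. Our main result, Theorem \ref{ThL}, is that $\Lambda$ is always one of
\[
\emptyset,\qquad \{0\},\qquad \{-\tfrac12,0\},\qquad \R,
\]
and it lists the models of each kind. Here $\lambda=0$ is maximum likelihood and $\lambda=-\frac12$ is minimum Hellinger distance. Caussinus' model turns out to belong to the exceptional third class. Theorem \ref{ThChi} completes the answer. Under multinomial sampling and for an unsaturated model, the chi-square limit persists if and only if $\lambda=0$ and $\cX$ contains the columns of $C$ together with their coordinatewise squares and products.

Foutz and Srivastava \cite{FS} and Kent \cite{Kent} showed that likelihood ratio statistics have weighted chi-square limits under a false model. The case $\lambda=0$ of our results is a short deduction from their theory and the likelihood equations of Birch \cite{Birch}, and it is included to complete the picture. Minimum divergence estimators under a false model were studied by Jim\'enez-Gamero et al.\ \cite{JG} and by Geenens, Kojadinovic and Martini \cite{GKM}. These works describe the fluctuations around the limiting fit, while our problem is to decide when that fit lies in the null hypothesis. Lang \cite{Lang} and Tomizawa and Tahata \cite{TT} obtained asymptotic partitions of likelihood ratio statistics, which make conditional and unconditional tests equivalent when both parts of the model are true. Coordinatewise products were used by Ohara and Ishi \cite{OI} to classify the models that are both linear and loglinear. Our main tool is an inequality for such products from coding theory, due to Mirandola and Z\'emor \cite{MZ}. To our knowledge, the classification and the results for $\lambda\ne0$ are new.

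The plan is the following. Section \ref{Sec2} fixes the notation. Section \ref{Sec3} deals with the estimators and contains the classification. In Section \ref{Sec4} the limits of the test statistics are obtained and the chi-square case is characterized. Section \ref{Sec5} applies the results to marginal homogeneity.

\section{Notation and basic definitions\label{Sec2}}

Products, quotients and functions of vectors are taken coordinatewise. We write $J$ for the vector of ones, $e_i$ for the unit vectors and $D_a$ for the diagonal matrix of a vector $a$. The matrices $X$ and $C$ have full column rank, $C$ has $r\ge1$ columns, and $J\in\cX$. We put $\cK=\ker X^T$. A fixed offset $\xi\in\R^k$ is allowed, because one appears when cells are pooled.

\begin{definition}\label{Def1}
The loglinear model, the linear model and the LMLC are the cones
\[
M_X=\{\mu>0:\log\mu\in\xi+\cX\},\quad M_C=\{m>0:C^Tm=0\},\quad M=M_X\cap M_C .
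\]
We assume throughout that $M\ne\emptyset$ and that
\begin{equation}
\operatorname{rank}(X^TD_\mu C)=r\qquad\text{for all }\mu\in M. \label{reg}
\end{equation}
\end{definition}

Condition (\ref{reg}) makes $M$ an analytic submanifold of $M_X$ of codimension $r$. It is already needed to define the asymptotic covariance matrices of \cite{MP}, and it is automatic if $\cL\subset\cX$. Under multinomial sampling every linear constraint can be written in the homogeneous form used here.

Let $\phi$ be convex on $(0,\infty)$ and twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. The $\phi$-divergence is $D_\phi(a,b)=\sum_ib_i\phi(a_i/b_i)$. The power divergence $D_\lambda$, $\lambda\in\R$, corresponds to
\[
\phi_{(\lambda)}(x)=\frac{x^{\lambda+1}-x-\lambda(x-1)}{\lambda(\lambda+1)} .
\]
All formulas are extended by continuity to $\lambda=0$ and $\lambda=-1$.

The true vector $m$ is positive with $\sum_i m_i=1$. The counts are either independent Poisson variables with mean vector $Nm$, or multinomial with parameters $N$ and $m$, and $N\to\infty$. Let $\widehat m$ and $\widehat m_0$ minimize $D_\lambda(n,\cdot)$ over $M_X$ and $M$ respectively, with the total fixed at $N$ in the multinomial case. The conditional test statistics of \cite[Section 4.2]{MP} are
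\begin{equation}
S=2\{D_\lambda(n,\widehat m_0)-D_\lambda(n,\widehat m)\},\qquad
T=\frac{2}{\phi''(1)}D_\phi(\widehat m,\widehat m_0). \label{stat}
\end{equation}
Both are referred to the $\chi^2_r$ distribution, which is their limit when $m\in M$. The unconditional test is the case $\cX=\R^k$.

Once a point $\mu\in M_X$ is given, orthogonality refers to $\ip{a}{b}=\sum_i\mu_ia_ib_i$, and we put
\[
\cU=\cX^\perp=\{v/\mu:v\in\cK\},\qquad e_{ij}=e_i/\mu_i-e_j/\mu_j .
\]
Thus $\ip{e_{ij}}{f}=f_i-f_j$. If $\mu\in M$, the tangent space of $\log M$ at $\log\mu$ is $\cT=\cX\cap\cL^\perp$, and it contains $J$. If moreover $\cL\subset\cX$, we have the orthogonal decomposition
\[
\R^k=\cT\oplus\cL\oplus\cU .
\]
The spaces $\cT$ and $\cU$ depend on $\mu$, while $\cX$, $\cL$ and $\cK$ do not.

The support of a subspace $\cV$ is the union of the supports of its elements. For a set $B$ of cells, $\cV_B$ is the space of restrictions to $B$ of the elements of $\cV$, and $\cV^B\subset\cV_B$ is the space of those elements that vanish outside $B$. In $\R^B$ one has $(\cV_B)^\perp=(\cV^\perp)^B$. We say that $\cV$ separates the cells if for all $i\neq j$ some $f\in\cV$ has $f_i\ne f_j$. The product $\cV_1\cV_2$ is the span of the vectors $f_1f_2$ with $f_1\in\cV_1$, $f_2\in\cV_2$. The stabilizer of $\cV$ is the algebra $\St(\cV)=\{f:f\cV\subset\cV\}$. The following version of Kneser's theorem will be needed.

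\begin{theorem}[{\cite[Lemma 2.7 and Theorem 3.3]{MZ}}]\label{ThK}
Every subalgebra of $\R^B$ has a basis of indicators of disjoint sets. For nonzero subspaces $\cV_1,\cV_2\subset\R^B$,
\[
\dim\cV_1\cV_2\ge\dim\cV_1+\dim\cV_2-\dim\St(\cV_1\cV_2).
\]
\end{theorem}

\section{Minimum power divergence estimator\label{Sec3}}

\subsection{Preservation of the constraints}

Let $\pi_\lambda(m)$ be the minimizer of $D_\lambda(m,\cdot)$ over $M_X$. It serves for both sampling plans. Indeed, for probability vectors $m$ and $p$, differentiation in $s$ gives
\begin{equation}
\min_{s>0}D_\lambda(m,sp)=\frac{\sigma-1}{\lambda},\quad\text{attained at }\
\sigma=\{1+\lambda(\lambda+1)D_\lambda(m,p)\}^{1/(\lambda+1)}. \label{scale}
\end{equation}
This minimum is an increasing function of $D_\lambda(m,p)$, with derivative $\sigma^{-\lambda}$. On any cone, the multinomial fit is therefore the Poisson fit rescaled.

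We use the residual adjustment function of Lindsay \cite{Lin} and its inverse,
\[
\psi(x)=\frac{x^{\lambda+1}-1}{\lambda+1},\qquad
g(u)=\{1+(\lambda+1)u\}^{1/(\lambda+1)}=\sum_{p\ge0}g_pu^p .
\]
Here $g_0=g_1=1$, $g_2=-\lambda/2$ and $g_3=\lambda(2\lambda+1)/6$. For $\lambda=0$ we have $g(u)=1+u$, and for $\lambda=-\frac12$ we have $g(u)=(1+u/2)^2$. The first lemma collects standard properties of the fit.

\begin{lemma}\label{Lem1}
There is an open cone $\cW\supset M_X$, equal to the positive orthant if $\lambda\ge0$, on which $\pi_\lambda$ is well defined and analytic. Let $m\in\cW$, $\mu=\pi_\lambda(m)$, $x=m/\mu$ and $u=\psi(x)$.

a) We have $u\in\cU$ and $h=1+\lambda u>0$. The derivative of $\log\pi_\lambda$ at $m$ in a direction $\delta$ is the vector $\eta\in\cX$ determined by
\begin{equation}
\ip{h\eta}{f}=\textstyle\sum_if_ix_i^\lambda\delta_i\qquad\text{for all }f\in\cX. \label{der}
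\end{equation}

b) If $m^{(j)}\to m$, $\mu^{(j)}\in M_X$ and $D_\lambda(m^{(j)},\mu^{(j)})\le D_\lambda(m,\mu)+o(1)$, then $\mu^{(j)}\to\mu$.

c) For every $\mu\in M_X$ and all small $u\in\cU$ we have $\pi_\lambda(\mu g(u))=\mu$.
\end{lemma}

\begin{proof}
The first two derivatives of $\mu_i\phi_{(\lambda)}(m_i/\mu_i)$ with respect to $\log\mu_i$ are $-\mu_i\psi(x_i)$ and $\mu_i\{1+\lambda\psi(x_i)\}$. The mixed derivative with respect to $\log\mu_i$ and $m_i$ is $-x_i^\lambda$. If $\lambda\ge0$, the objective has a positive definite Hessian in $\log\mu$ and is coercive, locally uniformly in $m$.

If $\lambda<0$, fix $\mu^0\in M_X$. Take a compact convex neighborhood of $\log\mu^0$ in $\xi+\cX$ on which $1+\lambda\psi(m/\mu)>0$ for all $m$ near $\mu^0$. Each term of the objective vanishes at $\mu_i=m_i$ and increases on both sides of it. Hence, for some $\varepsilon>0$ and all $m$ near $\mu^0$, the objective is below $\varepsilon$ at $\mu^0$ and above $2\varepsilon$ outside the interior of this neighborhood.

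In both cases the problem reduces, locally in $m$, to a strictly convex one on a compact set, with an interior minimum. The claims follow from compactness, the implicit function theorem and the homogeneity of $D_\lambda$.
\end{proof}

\begin{definition}\label{Def2}
Let $\cO$ be the union of the connected components of $\cW\cap M_C$ that meet $M$. It is a neighborhood of $M$ in $M_C$, and $\cO=M_C$ if $\lambda\ge0$. We say that $\lambda$ \emph{preserves the constraints} if $\pi_\lambda(\cO)\subset M$. The set of these $\lambda$ is denoted by $\Lambda$.
\end{definition}

The next lemma gives an algebraic criterion, which shows in particular that $\Lambda$ does not depend on the choice of $\cW$.

\begin{lemma}\label{Lem2}
We have $\lambda\in\Lambda$ if and only if $\cL\subset\cX$ and, for every $p\ge2$ with $g_p\ne0$,
\begin{equation}
\ip{c}{u^p}=0\qquad\text{for all }\mu\in M,\ c\in\cL,\ u\in\cU. \tag{$A_p$}
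\end{equation}
If $\lambda\notin\Lambda$, then $\pi_\lambda(m)\notin M_C$ for Lebesgue almost every $m\in\cO$.
\end{lemma}

\begin{proof}
Put $\Gamma=C^T\pi_\lambda$. On each component of $\cO$ this analytic map is either identically zero or nonzero almost everywhere.

Suppose that $\Gamma$ vanishes on $M_C$ near a point $\mu\in M$. By (\ref{der}), the derivative of $\pi_\lambda$ at $\mu$ is $\mu f\mapsto\mu\Pi f$, where $\Pi$ is the orthogonal projector on $\cX$. Thus $\Pi$ leaves $\cL^\perp$ invariant, and so also $\cL$. By (\ref{reg}) it is injective on $\cL$. Hence $\cL=\Pi\cL\subset\cX$. This proves both claims when $\cL\not\subset\cX$.

Now let $\cL\subset\cX$. The likelihood equations $X^T\pi_0(m)=X^Tm$ give $\pi_0(M_C)=M$. Therefore $M$ and $\cO$ are connected, and the last claim follows. At each $\mu\in M$ the derivative of $\Gamma$ has rank $r$. Near $\mu$, the sets $\{\Gamma=0\}$ and $M_C$ are thus manifolds of the same dimension, and if either is locally contained in the other, they locally coincide. By Lemma \ref{Lem1}, the first consists of the points $\mu'g(u)$, with $\mu'\in M$ near $\mu$ and $u$ small in the space $\cU$ at $\mu'$. So $\lambda\in\Lambda$ if and only if $\ip{c}{g(u)}=0$ for all $\mu\in M$, $c\in\cL$ and small $u\in\cU$. It remains to expand $g$, noting that $\ip{c}{J}=\ip{c}{u}=0$.
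\end{proof}

\subsection{Classification of the models}

Suppose that $\cL\subset\cX$. Two cells $i,j$ are \emph{tied} if $\cL$ contains a vector with support $\{i,j\}$, that is, if the constraints fix $m_i/m_j$. At every $\mu\in M$ this vector is a multiple of $e_{ij}$, so $\cT$ and $\cU$ lie in the hyperplane $\{f:f_i=f_j\}$.

Tied cells can be \emph{pooled}. We intersect $\cX$ and $\cL$ with that hyperplane and identify the latter with $\R^{k-1}$. As the new offset we take the logarithm of a point of $M$ in which $\mu_i,\mu_j$ have been replaced by their sum. This replacement maps $M$ bijectively onto the new LMLC and preserves $\cT$, $\cU$ and the inner product on the hyperplane. The space $\cL$ loses only the orthogonal summand spanned by $e_{ij}$, and
\begin{equation}
ue_{ij}=u_ie_{ij},\qquad \ip{e_{ij}}{u^p}=0\qquad(u\in\cU). \label{tie}
\end{equation}
By Lemma \ref{Lem2}, $\Lambda$ is unchanged. Repeating the operation we reach the \emph{pooled model}, which has no ties. In a model without ties, $\cT\oplus\cU$ separates the cells.

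An LMLC is a \emph{direct sum} if its cells can be partitioned so that $M_X$ and $M_C$ are the Cartesian products of corresponding models on the parts. Pooled models and summands are allowed to have $r=0$.

\begin{definition}\label{Def3}
We distinguish three types of LMLC.

\textbf{I.} The supports of $\cL$ and $\cK$ are disjoint. Equivalently, $e_i\in\cX$ for every cell $i$ that occurs in a constraint.

\textbf{II} (paired logit models). The cells come in pairs $(j,\bar j)$ and, for fixed vectors $z_j$ and a free parameter $\beta$,
\[
M_X:\ \log(\mu_j/\mu_{\bar j})=z_j^T\beta,\qquad M_C:\ \textstyle\sum_jz_j(m_j-m_{\bar j})=0 .
\]

\textbf{III.} There are four cells and, for a fixed $\kappa\ne0$,
\[
M_X:\ \mu_1\mu_2=\mu_3\mu_4,\qquad M_C:\ m_1-m_2=\kappa(m_3-m_4).
\]
\end{definition}

All three types satisfy $\cL\subset\cX$. Type III is independence in a $2\times2$ table, with a prescribed ratio between the difference of the row totals and that of the column totals. In the next theorem we solve condition $(A_2)$, which every $\lambda\ne0$ requires.

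\begin{theorem}\label{ThQ}
An LMLC with $\cL\subset\cX$ and without ties satisfies $(A_2)$ if and only if it is a direct sum of models of types I, II and III.
\end{theorem}

\begin{proof}
Each condition $(A_p)$ holds for a direct sum exactly when it holds for every summand, and it is trivial for type I. For type II, a point $\mu\in M$ satisfies $\sum_j(\mu_j-\mu_{\bar j})\log(\mu_j/\mu_{\bar j})=0$. So $M$ consists of the positive vectors that are symmetric under $j\leftrightarrow\bar j$. The elements of $\cL$ and $\cU$ are antisymmetric, which gives $(A_2)$. For type III take $c=(1,-1,-\kappa,\kappa)^T$ and $u=(1,1,-1,-1)^T/\mu$. Then
\[
\ip{c}{u^2}=-\frac{\mu_1-\mu_2-\kappa(\mu_3-\mu_4)}{\mu_1\mu_2}=0 .
\]
The converse is proved in five steps.

\medskip\noindent\emph{Step 1. A dimension inequality.}
Let $\Omega$ be the intersection of the supports of $\cL$ and $\cK$. Call $B\subset\Omega$ \emph{balanced} if
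\begin{equation}
\sum_{i\in B}\frac{c_iv_iv_i'}{\mu_i}=0\qquad\text{for all }c\in\cL,\ v,v'\in\cK,\ \mu\in M. \label{bal}
\end{equation}
By polarization, $(A_2)$ says that $\Omega$ is balanced. The difference of two nested balanced sets is balanced, so $\Omega$ can be partitioned into minimal nonempty balanced sets, which we call \emph{blocks}. Fix a block $B$ and $\mu\in M$, and put
\[
\cR=\spn\{(1/\mu')_B:\mu'\in M\},\quad \cN=(\cT_B)^\perp=(\cL\oplus\cU)^B,\quad
\ell=\dim\cL_B,\quad d=\dim\cT_B .
\]
Differentiating $1/\mu'$ along $M$ shows that $\cT_B\subset\mu\cR$. Hence (\ref{bal}) gives, in $\R^B$,
\begin{equation}
\ip{cu^2}{w}=0\qquad(c\in\cL_B,\ u\in\cU_B,\ w\in\cT_B). \label{tan}
\end{equation}
Choosing $u$ without zero entries and $c=w$, we find $\cL_B\cap\cT_B=0$. Since $\cX_B=\cL_B+\cT_B$ has orthogonal complement $\cU^B$,
\begin{equation}
|B|=\ell+d+\dim\cK^B. \label{count}
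\end{equation}
In particular $d$ does not depend on $\mu$.

By (\ref{bal}), every element of $\cV=\cL_B\cR\cK_B\cK_B$ has coordinate sum zero. If the indicator of $B'\subset B$ stabilizes $\cV$, then $B'$ is balanced. By minimality $\St(\cV)=\spn\{J\}$. The same holds for each factor and each partial product of $\cV$, since their stabilizers are contained in $\St(\cV)$. Three applications of Theorem \ref{ThK} give
\[
|B|-1\ge\dim\cV\ge\ell+\dim\cR+2\dim\cK_B-3 .
\]
Together with (\ref{count}) this yields
\begin{equation}
(\dim\cR-d)+\dim\cK_B+(\dim\cK_B-\dim\cK^B)\le2. \label{key}
\end{equation}
The first and third terms are nonnegative and the second is positive.

Call $B$ \emph{isolated} if $\cK^B=\cK_B$. In that case the projector on $\cU$ preserves the vectors supported in $B$, so $\cN=\cL^B\oplus\cU^B$. Comparison with (\ref{count}) gives $\cL^B=\cL_B$. An isolated block is therefore a direct summand.

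\medskip\noindent\emph{Step 2. A block with $\dim\cR=d$ is not isolated.}
Call two cells of a block \emph{proportional} if $\mu_i/\mu_j$ is constant on $M$, and let $\cP\subset\cN$ be the span of the corresponding $e_{ij}$. Then $\cP^\perp$ consists of the vectors that are constant on each proportionality class, and $\cT_B\subset\mu\cR\subset\cP^\perp$. If $\cP=\cN$, these three spaces coincide and the indicator of each class stabilizes $\cR$. Thus
\begin{equation}
\cP=\cN\quad\text{implies}\quad d=1. \label{one}
\end{equation}

Suppose that $\dim\cR=d$. Then the vectors $y=(1/\mu)_B$, $\mu\in M$, fill an open subset of $\cR$. The coordinates $y_i$ are linear forms on $\cR$, and two of them are proportional exactly when the cells are. Reciprocals of pairwise nonproportional linear forms have different poles and so are linearly independent. For $c\in\cL^B$, the identity $\sum_i c_i/y_i=0$ therefore holds on each class separately, which means that $c\in\cP$. For $v\in\cK^B$, the function $\sum_i v_i\log y_i$ is constant. Its derivative in a positive direction $y^0\in\cR$ gives $\sum_i v_iy_i^0/y_i=0$, so $v$ sums to zero on each class. We have shown that
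\begin{equation}
\cL^B\oplus\cU^B\subset\cP. \label{incl}
\end{equation}

If $B$ were isolated, (\ref{incl}) and (\ref{one}) would give $d=1$. By (\ref{bal}), the space $(\cL_B)^\perp=\spn\{J\}\oplus\cU_B$ would then be an algebra. It contains $J$ and separates the cells, so it would equal $\R^B$. This contradicts $\cL_B\ne0$.

\medskip\noindent\emph{Step 3. A block that is not isolated has two cells.}
For such a block (\ref{key}) forces $\dim\cR=d$, $\dim\cK_B=1$ and $\cK^B=0$. Let $a$ span $\cK_B$ and put $b=a/\mu$; these vectors have no zero entries. By (\ref{tan}), (\ref{count}) and (\ref{incl}),
\[
\cN=b^2\cL_B,\qquad \cL^B=\cN\cap b^\perp\subset\cP .
\]

Suppose that $\cP=0$. Then $\ell=1$, so $\cL_B$ is spanned by a vector $c$ without zero entries, and $d=|B|-1$. Also $|B|\ge3$, since $\dim\cR=1$ would make the cells proportional. As $\mu$ varies, $b$ fills an open subset of $a\cR$, which by (\ref{bal}) is the hyperplane $\sum_i c_ia_ib_i=0$. Now $cb^2\in\cN\subset\spn\{c,b\}$. Hence all $3\times3$ minors of the matrix $(cb^2,c,b)$ vanish on the whole hyperplane. Evaluate them at the point with $b_i=1/(c_ia_i)$, $b_j=-1/(c_ja_j)$ and all other entries zero. The minor with rows $i,j,l$ equals $\pm c_lb_ib_j(1/a_i+1/a_j)$. Thus $a_i=-a_j$ for all $i\ne j$, which is impossible with three or more cells.

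So $\cP$ contains some $e_{ij}$. This vector is not in $\cL^B$, as there are no ties. Since $\cL^B$ has codimension at most one in $\cN$, we get $\cP=\cN$ and $d=1$. Consequently
\[
\{J,b\}^\perp=\cL^B\subset\cL_B=\{b^2\}^\perp .
\]
Then $b^2\in\spn\{J,b\}$, and $b$ takes at most two values. Its entries are distinct, because $\cT\oplus\cU$ separates the cells. By (\ref{count}), $|B|=2$ and $\ell=d=1$.

\medskip\noindent\emph{Step 4. An isolated block is of type III.}
We may suppose that $B$ is the whole table. By Step 2 and (\ref{key}), $\dim\cR=d+1$ and $\cK$ is spanned by one vector $a$. Thus $k=r+d+1$ and $\sum_i a_i=0$. Put $b=a/\mu$ again. We have $d\ge2$, for otherwise the connected manifold $M$ is a ray and $\dim\cR=1$.

No two cells are proportional. Otherwise, as there are no ties, $M$ would be an open subset of a hyperplane of $\ker C^T$. The $\mu_i$ would be linear forms on it, and the independence of their reciprocals would make each proportionality class balanced. There would be a single class, contrary to $d\ge2$. By analyticity, we may from now on restrict $\mu$ to a dense open subcone of $M$ on which the $b_i^2$ are distinct and $\cT$ separates the cells.

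\emph{We show that $d=2$.} For $c\in\cL$, (\ref{tan}) gives
\begin{equation}
cb^2=c'+\tau b,\qquad c'\in\cL,\ \tau\in\R. \label{eig}
\end{equation}
Given $w\in\cT$, take an analytic curve $\mu\exp\{sw+\frac12s^2z+O(s^3)\}$ in $M$. The functions $\sum_i c_i'\mu_i$, $\sum_i a_i\log\mu_i$ and $\sum_i c_ia_i^2/\mu_i$ are constant along it. Their second derivatives give
\[
\ip{c'}{w^2+z}=0,\qquad \ip{b}{z}=0,\qquad \ip{cb^2}{w^2-z}=0 .
\]
Eliminating $z$ by means of (\ref{eig}), we obtain $cb^2+c'\perp\cT\cT$. The linear map $c\mapsto cb^2+c'$ is injective, because $\ip{cb^2+c'}{c}=2\ip{cb}{cb}$. Hence $\dim\cT\cT\le k-r=d+1$.

After reordering the cells, choose a basis $w_1,\dots,w_d$ of $\cT$ whose $k\times d$ matrix begins with the identity. The products $w_iw_j$, $i<j$, vanish on the first $d$ cells, where the squares $w_j^2$ are independent. So these products span at most a line. The rows of the matrix are distinct and each sums to one, since $J\in\cT$. Each of the last $r+1\ge2$ rows thus has at least two nonzero entries. If $p,q$ are two of these rows, the nonzero arrays $(p_ip_j)_{i<j}$ and $(q_iq_j)_{i<j}$ are proportional, and so $p$ and $q$ have the same support. If it had three or more elements, $p$ and $q$ would be proportional and hence equal. The last $r+1$ rows therefore share a support of size two. If $d\ge3$, some $w_j$ is then a unit vector. This is impossible, as $w_j\perp\cL$ and $\cL$ has full support.

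\emph{We show that $k=4$.} The space $\mathcal A=\{f/a:C^Tf=0\}$ has dimension three and does not depend on $\mu$. It contains $1/b$, $J$ and $b$, the last by (\ref{bal}). These vectors are independent, since $b$ takes $k\ge4$ values. Fix a basis $J,f_1,f_2$ of $\mathcal A$ and regard the cells as the $k$ distinct points $(f_{1i},f_{2i})$ of the plane. Then $b$ and $1/b$ are the values of two affine functions with independent linear parts. Setting their product equal to one defines a nondegenerate hyperbola through all $k$ points. If $k\ge5$ this hyperbola is unique, and its two asymptotes leave only two possibilities for $b$ up to scale. This contradicts $d=2$. So $k=4$ and $r=1$.

\emph{We identify the model.} Let $c$ span $\cL$. In (\ref{eig}) we have $c'=\rho c$ with $\rho=\ip{cb}{cb}/\ip{c}{c}>0$. Rescale $\mu$ so that $\rho=1$. Then $b_i-1/b_i=\tau/c_i$, whence
\begin{equation}
|b_i|^{\pm1}=\frac{\sqrt{4c_i^2+\tau^2}\pm\epsilon_i\tau}{2|c_i|},\qquad \epsilon_i=\sgn(a_ic_i). \label{root}
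\end{equation}
So $\tau$ determines the rescaled $\mu=|a|/|b|$, and since $d=2$ its values cover an interval. The equations $\sum_i c_i\mu_i=0$ and $\sum_i a_i=0$ give
\[
\sum_i\sgn(c_i)\,|a_i|\sqrt{4c_i^2+\tau^2}=0
\]
on that interval. Square roots with different branch points are linearly independent, so $\sgn(c_i)|a_i|$ sums to zero on every level set of $|c|$. Each level set thus has at least two cells. By (\ref{root}) and the distinctness of the $|b_i|$, it has exactly two, with opposite $\epsilon_i$. After reordering, $c_1=-c_2$, $c_3=-c_4$, $a_1=a_2=-a_3=-a_4$ and $b_1b_2=b_3b_4=1$. Hence $\mu_1\mu_2=\mu_3\mu_4$, and the block is of type III.

\medskip\noindent\emph{Step 5. The remaining blocks form a summand of type II.}
Remove the isolated blocks, so that $\Omega$ is a union of pairs as in Step 3. For a pair $B=\{i,j\}$, the vector $e_B=e_{ij}$ is orthogonal to $\cT$. Write $e_B=c^{(B)}+u^{(B)}$ with $c^{(B)}\in\cL$ and $u^{(B)}\in\cU$. Outside $B$ we have $c^{(B)}=-u^{(B)}$, so both vectors vanish outside $\Omega$.

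The absence of ties gives $u^{(B)}\ne0$. Since $\cK^B=0$, this vector is nonzero on another pair $B'$, and by Step 3 its two entries there differ. Therefore
\[
0\ne\ip{u^{(B)}}{e_{B'}}=\ip{u^{(B)}}{u^{(B')}}=\ip{e_B}{u^{(B')}} .
\]
On $B$ we thus have $u^{(B')}=-c^{(B')}\ne0$, so the lines $\cL_B$ and $\cU_B$ coincide. This line contains $e_B$. Putting $c=e_B$ and $v=v'=\mu e_B$ in (\ref{bal}) gives $\mu_i=\mu_j$.

It follows that on $\Omega$ the vector $\mu$ is symmetric and the elements of $\cL$ and $\cU$ are antisymmetric. The antisymmetric vectors on $\Omega$ are spanned by the $e_B$, and so they form the space $\cL^\Omega\oplus\cU^\Omega$. As $\cL_\Omega\perp\cU^\Omega$ and $\cU_\Omega\perp\cL^\Omega$, we conclude that $\cL_\Omega=\cL^\Omega$ and $\cU_\Omega=\cU^\Omega$. Hence $\Omega$ is a direct summand. On it, $\cX$ is the sum of $\cL^\Omega$ and all the symmetric vectors, and the offset can be taken to be zero. This is type II. The cells outside $\Omega$ form a summand of type I.
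\end{proof}

We can now determine $\Lambda$ for every LMLC.

\begin{theorem}\label{ThL}
If $\cL\not\subset\cX$, then $\Lambda=\emptyset$. If $\cL\subset\cX$, then:

a) $\Lambda=\R$ if the pooled model is of type I;

b) $\Lambda=\{-\frac12,0\}$ if the pooled model is a direct sum of models of types I, II and III, but is not itself of type I;

c) $\Lambda=\{0\}$ in all other cases.
\end{theorem}

\begin{proof}
The first claim is in Lemma \ref{Lem2}. Let $\cL\subset\cX$. By the same lemma $0\in\Lambda$, and $-\frac12\in\Lambda$ is equivalent to $(A_2)$. Every other $\lambda$ requires both $(A_2)$ and $(A_3)$. Type I satisfies all the $(A_p)$. In view of Theorem \ref{ThQ}, it remains to show that $(A_3)$ fails for a model of type II or III that is not of type I.

For type II and $u=v/\mu$ we have $\ip{c}{u^3}=2\sum_jc_jv_j^3/\mu_j^2$, where the $\mu_j>0$ are arbitrary. This vanishes identically only if $c_jv_j=0$ for all $j$, $c$ and $v$, which is type I. For type III, with $c$ and $u$ as before,
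\[
\ip{c}{u^3}=-\frac{(\mu_1-\mu_2)(\mu_1+\mu_2+\mu_3+\mu_4)}{(\mu_1\mu_2)^2},
\]
and $M$ contains points with $\mu_1\ne\mu_2$.
\end{proof}

\begin{remark}
The scope of Theorem \ref{ThQ} is not limited to power divergences. Consider the Poisson fit based on any $\phi$ that is analytic near $1$. The local argument of Lemma \ref{Lem1} and the proof of Lemma \ref{Lem2} apply with $\psi(x)=\{x\phi'(x)-\phi(x)\}/\phi''(1)$ and $g=\psi^{-1}$. Then $g_2=-\frac12\{1+\phi'''(1)/\phi''(1)\}$. Unless $\phi$ agrees to third order at $1$ with a multiple of $\phi_{(0)}$, the constraints can therefore be preserved only in cases a) and b).
\end{remark}

\section{Conditional $\phi$-divergence test statistics\label{Sec4}}

\subsection{Asymptotic distribution under a false loglinear model}

Let $m\in\cO$ be the true vector, and define $\mu$, $x$, $u$ and $h$ as in Lemma \ref{Lem1}. For a vector $f$ put $G[f]=C^TD_{\mu f}C$, and let
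\[
V=G[x]=C^TD_mC,\qquad A=G[x^{-2\lambda}h],\qquad A_0=G[x^{-2\lambda}].
\]
Let $\sigma=1$ under Poisson sampling and $\sigma=\sum_i\mu_i/\sum_im_i$ under multinomial sampling. Since $C^Tm=0$, the vector $Z_N=N^{-1/2}C^Tn$ converges in law under both plans to a centered normal vector with covariance matrix $V$. The next theorem describes the statistics (\ref{stat}).

\begin{theorem}\label{ThLim}
a) If $\lambda\notin\Lambda$, then for almost every $m\in\cO$ there is $\varepsilon>0$ such that $\Pr(S>\varepsilon N,\ T>\varepsilon N)\to1$.

b) If $\lambda\in\Lambda$, then for every $m\in\cO$
\[
S=\sigma^{\lambda}Z_N^TA^{-1}Z_N+o_P(1),\qquad
T=\sigma^{-1}Z_N^TA^{-1}A_0A^{-1}Z_N+o_P(1).
\]
Their limits are weighted sums of $r$ independent $\chi^2_1$ variables. The weights are the eigenvalues of $\sigma^\lambda A^{-1}V$ and of $\sigma^{-1}A^{-1}A_0A^{-1}V$ respectively.
\end{theorem}

\begin{proof}
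a) By Lemma \ref{Lem2} we may assume that $C^T\mu\ne0$. Now $\widehat m/N\to\mu/\sigma$ in probability, while $\widehat m_0/N$ lies in $\ker C^T$ and so stays away from this point. The function $t\mapsto t\phi(s/t)$ is convex and vanishes only at $t=s$. Hence $T/N$ is bounded away from zero with probability tending to one. For $S/N$ the same follows from Lemma \ref{Lem1} b), combined with (\ref{scale}) in the multinomial case. The argument applies to any choice of $\widehat m_0$ in $M$.

b) Consider Poisson sampling first. Let $\mathcal Y$ be the orthogonal complement of $\cT$ in $\cX$ for the Hessian form $\ip{h\,\cdot}{\cdot}$. If $C^T\delta=0$, the vector $\eta$ in (\ref{der}) lies in $\cT$, because $\pi_\lambda(\cO)\subset M$. Taking $f\in\mathcal Y$ in (\ref{der}) shows that $x^\lambda\mathcal Y\subset\cL$. Both spaces have dimension $r$, so the columns of $Y=D_{x^{-\lambda}}C$ form a basis of $\mathcal Y$. Note that $Y^TD_{\mu h}Y=A$ and $Y^TD_\mu Y=A_0$.

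By Lemma \ref{Lem1} b), both fits exist with probability tending to one and, divided by $N$, converge to $\mu$. The gradient of $D_\lambda(m,\cdot)$ on $M_X$ vanishes at $\mu$. The Hessian of its restriction to $M$ is therefore the restriction of the Hessian form to $\cT$, with no curvature term. By the implicit function theorem, the derivative of the logarithm of the constrained fit is the $\cT$-component of $\eta$ in $\cX=\cT\oplus\mathcal Y$. By (\ref{der}) the other component is $YA^{-1}C^T\delta$. With $\delta=n/N-m$ this gives
\[
\sqrt N(\log\widehat m-\log\widehat m_0)=YA^{-1}Z_N+o_P(1).
\]
Call this vector $y$. Second order expansions, in which we use that $\widehat m$ is a stationary point on $M_X$, give $S=\ip{hy}{y}+o_P(1)$ and $T=\ip{y}{y}+o_P(1)$, as claimed.

Under multinomial sampling, the derivative noted after (\ref{scale}) shows that $S$ is multiplied by $\sigma^\lambda+o_P(1)$. For $f\in\mathcal Y$ we have $0=\ip{hf}{J}=\ip{f}{J}$, since $J\in\cT$ and $f\perp u$. The totals of the two Poisson fits thus have ratio $1+o_P(N^{-1/2})$. Rescaling the fits changes $y$ by $o_P(1)$ and replaces the weights $\mu$ by $\mu/\sigma$. This gives the formula for $T$.
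\end{proof}

\subsection{Validity of the chi-square approximation}

In the following theorem the question of Section \ref{Sec1} is answered. The answer is the same for $S$ and $T$, and it does not depend on the function $\phi$ used in $T$.

\begin{theorem}\label{ThChi}
Either of the statistics (\ref{stat}) converges in law to $\chi^2_r$ for every $m\in\cO$ if and only if one of the following holds:

a) $\lambda=0$ and $\cL+\cL\cL\subset\cX$;

b) the sampling is Poisson and the LMLC, without pooling, is of type I;

c) the loglinear model is saturated.

\noindent In each of these cases the statistic equals $Z_N^TV^{-1}Z_N+o_P(1)$, and so it is asymptotically equivalent to the unconditional one.
\end{theorem}

\begin{proof}
By Theorem \ref{ThLim} a), $\lambda\in\Lambda$ is necessary. By Lemma \ref{Lem2} it is also implied by each of a), b) and c), so we assume it. Comparing moment generating functions, we see that the limit is $\chi^2_r$ exactly when all the weights equal one. The matrices that define them are products of two positive definite matrices and hence diagonalizable. The condition is thus
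\begin{equation}
\sigma^\lambda V=A\quad\text{for }S,\qquad A^{-1}A_0A^{-1}V=\sigma I_r\quad\text{for }T. \label{unit}
\end{equation}
It is invariant under rescaling of $m$, and it implies the last assertion.

For $\lambda=0$ we have $\sigma=1$, $A=A_0=G[J]$ and $V=G[J]+G[u]$. So (\ref{unit}) means $G[u]=0$. By Lemma \ref{Lem2} and its proof, $\mu g(u)\in\cO$ for every $\mu\in M$ and all small $u\in\cU$. The condition on $\cO$ is therefore $\cL\cL\perp\cU$, that is, $\cL\cL\subset\cX$. In cases b) and c), for any $\lambda$, we have $\sigma=1$ and $x=1$ on the support of $\cL$, so that $V=A=A_0$ and (\ref{unit}) holds.

It remains to prove necessity for $\lambda\ne0$. Fix $\mu\in M$ and $u\in\cU$, choose the basis $C$ of $\cL$ so that $G[J]=I_r$, and take $m=\mu g(su)$ with $s$ small. Put $P=G[u]$ and $Q=G[u^2]$. Let $q=\ip{u}{u}/\ip{J}{J}$ under multinomial sampling and $q=0$ under Poisson sampling. Up to $O(s^3)$,
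\begin{align*}
V&=I_r+sP-\tfrac12\lambda s^2Q, & A&=I_r-\lambda sP+\lambda(1+\lambda)s^2Q,\\
\sigma&=1+\tfrac12\lambda qs^2, & A_0&=I_r-2\lambda sP+\lambda(1+3\lambda)s^2Q .
\end{align*}
The terms of first and second order in (\ref{unit}) give
\begin{align*}
(1+\lambda)P&=0, & (2\lambda+3)Q&=\lambda qI_r &&\text{for }S,\\
P&=0, & (2\lambda-3)Q&=qI_r &&\text{for }T.
\end{align*}
The matrix $Q$ is positive semidefinite and $q\ge0$. If $\lambda\in\{-1,-\frac12\}$, the signs in the second equation force $Q=0$ and $q=0$.

For any other $\lambda\ne0$ we have $P=0$, and we are in case a) of Theorem \ref{ThL}. Multiplication by $u$ then annihilates the constraint space of the pooled model, and by (\ref{tie}) it maps $\cL$ into itself. So $P=0$ implies $u\cL=0$. Again $Q=0$, and then $q=0$.

Finally, $Q=0$ for all $u$ says that the model is of type I. Under multinomial sampling, $q=0$ for all $u$ says that $\cU=0$.
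\end{proof}

\begin{remark}\label{RemMin}
For given constraints there is thus a smallest loglinear model within which the maximum likelihood conditional test keeps its chi-square limit on all of $M_C$, namely $\cX=\spn\{J\}+\cL+\cL\cL$. If the constraints involve only one-way margins, any model that contains all main effects and two-factor interactions will do, however badly it fits.
\end{remark}

\section{Application: Marginal homogeneity\label{Sec5}}

\subsection{The conditional test without quasi-symmetry}

Consider an $I\times I$ table with $I\ge3$. For $i<j$ let $z_{ij}\in\R^{I-1}$ be the vector $e_i-e_j\in\R^I$ with its last coordinate deleted. Quasi-symmetry and marginal homogeneity are, respectively,
\[
\log(\mu_{ij}/\mu_{ji})=z_{ij}^T\beta,\qquad \sum_{i<j}z_{ij}(m_{ij}-m_{ji})=0 .
\]
Their intersection is symmetry. The statistics (\ref{stat}) test symmetry against quasi-symmetry, and they are compared with the $(1-\alpha)$ quantile of $\chi^2_{I-1}$.

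\begin{corollary}\label{Cor}
Let $m$ be a positive table with homogeneous margins.

a) If $\lambda=0$, then $S$ and $T$ converge in law to $\chi^2_{I-1}$, whether or not $m$ is quasi-symmetric.

b) If $\lambda=-\frac12$ and $m\in\cO$, the limiting weights of $S$ and $T$ are $\sigma^{-1/2}\nu_l$ and $\sigma^{-1}\nu_l^2$ respectively. Here $\sigma\le1$, and $\nu_1,\dots,\nu_{I-1}\ge1$ are the eigenvalues of
\[
\Big(\sum_{i<j}2\sqrt{m_{ij}m_{ji}}\,z_{ij}z_{ij}^T\Big)^{-1}\sum_{i<j}(m_{ij}+m_{ji})z_{ij}z_{ij}^T .
\]
Unless $m$ is symmetric, the limiting probability of rejection lies strictly between $\alpha$ and $1$.

c) For every other $\lambda$, the probability of rejection tends to one for almost every $m\in\cO$. If $\lambda>0$, this means almost every table with homogeneous margins.
\end{corollary}

\begin{proof}
The diagonal is a summand of type I and the other cells form a summand of type II. A nonzero element of $\cL$ has at least $2(I-1)$ nonzero entries, so there are no ties. The space $\cK$ contains the antisymmetric unit flow around each triangle of categories, so the model is not of type I. Theorem \ref{ThL} gives $\Lambda=\{-\frac12,0\}$, and c) follows from Theorem \ref{ThLim}. Products of antisymmetric tables are symmetric, so $\cL\cL\subset\cX$, and a) follows from Theorem \ref{ThChi}.

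In b), $\mu$ is symmetric and $u$ is antisymmetric, with $m=\mu(1+u/2)^2$ and $h=1-u/2$. It follows that
\[
A_0=V=\sum_{i<j}(m_{ij}+m_{ji})z_{ij}z_{ij}^T,\qquad A=\sum_{i<j}2\sqrt{m_{ij}m_{ji}}\,z_{ij}z_{ij}^T .
\]
Also $\sum m_{ij}=\sum\mu_{ij}(1+u_{ij}^2/4)$, so $\sigma\le1$. Finally $V-A=\sum_{i<j}(\sqrt{m_{ij}}-\sqrt{m_{ji}})^2z_{ij}z_{ij}^T$ is positive semidefinite, and it vanishes only for symmetric $m$.
\end{proof}

Part a) can also be seen directly, since the score statistic for $\beta=0$ is the classical statistic of Stuart \cite{Stu} for marginal homogeneity. Parts b) and c) show that within the power family this robustness belongs to maximum likelihood alone.

\begin{remark}
For an explicit case of c), take $I=3$, $\lambda=1$ and, up to normalization, $(m_{12},m_{23},m_{31})=(2,2,3)$ and $(m_{21},m_{32},m_{13})=(1,1,2)$. The margins are homogeneous. By Lemma \ref{Lem1} a), a symmetric fit would require $(m_{ij}^2-m_{ji}^2)/(m_{ij}^2+m_{ji}^2)^{1/2}$ to be constant along the cycle $1,2,3$. But $3/\sqrt5\ne5/\sqrt{13}$.
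\end{remark}

\begin{remark}
The second conditional test of \cite{MP} uses ordinal quasi-symmetry. Off the diagonal this is of type II with $z_{ij}=i-j$, and the constraint is equality of the two marginal means. With $\lambda=0$ that test therefore has the $\chi^2_1$ limit at every positive table with homogeneous margins.

For three or more classifications the situation changes. In the first order quasi-symmetry model of Bhapkar and Darroch \cite{BD}, $\cX$ consists of the symmetric functions plus the main effects. The vector $c=1\{i_1=1\}-1\{i_2=1\}$ lies in $\cL$. If $c^2$ were in $\cX$, then $1\{i_1=i_2=1\}-1\{i_1=i_3=1\}$ would be a sum of main effects, which it is not. So the chi-square limit fails for some tables with homogeneous margins even when $\lambda=0$. By Remark \ref{RemMin}, adding the two-factor interactions restores it.
\end{remark}

\subsection{Conclusions}

When the LMLC is true, all the estimators and statistics considered here are equivalent to first order. When only its linear part is true, the divergence used in the statistic $T$ is still irrelevant, but the divergence used for estimation is decisive. The simulations of \cite{MP}, whose null table is symmetric, favor the estimators with $\lambda=\frac23$ and $\lambda=1$. Corollary \ref{Cor} shows that in the conditional test these choices depend on quasi-symmetry being exactly true. With maximum likelihood, the test needs no preliminary check of quasi-symmetry in order to have the right asymptotic size.

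For $\lambda\ge0$ our results cover every positive table that satisfies the constraints. For $\lambda<0$ the fit need not be unique far from the model, and the results concern the neighborhood $\cO$; this suffices for the negative conclusions. Product-multinomial sampling and nonhomogeneous constraints under Poisson sampling have not been treated.

\end{document}
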